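# The Speed of Stepwise Guided Policy Optimization: Why Larger Groups Are Slower, and Which Reward Is Fastest

Claude

*Autonomous unpublished manuscript*

## Abstract

Stepwise Guided Policy Optimization (SGPO) gives an incorrect response partial credit for the steps before its first error, and standardizes these rewards within a group of $G$ responses. Its original analysis treats two steps and two responses. We determine its learning time on a tabular chain of $H$ steps. For fixed $G$ and logit step size $\alpha$, the sampled algorithm needs $(1+o(1))\frac{G}{\sqrt{G-1}}\frac{H\log H}{\alpha}$ iterations, whatever the parameters of its sigmoid reward. Larger groups therefore need *more* iterations, even before their extra rollouts are counted. In the infinite-group limit with linear credit, the time is $\Theta(H^{3/2}/\alpha)$. The cause is that training spreads first errors over widely separated scales, so that standardization only singles out the worst response. We also find the fastest reward. No group-standardized reward beats $H\log H/(\alpha\sigma_G)$ to leading order, where $\sigma_G$ is the expected standard deviation of $G$ standard exponential variables. Rewarding the *surprisal* of the verified prefix attains this bound and makes larger groups faster.

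## 1 Introduction

Group Relative Policy Optimization (GRPO) (Shao et al., 2024) trains reasoning models by comparing several responses to one prompt. With a binary reward, the comparison is empty until some response is correct, and on a long problem this can be exponentially unlikely. Chen et al. (2025) proposed SGPO for this regime. A judge locates the first error, and the reward increases with the fraction of the response that precedes it. They prove that SGPO is ahead of GRPO at every iteration of the population dynamics when $H=G=2$. Their experiments use groups of six and eight.

The passage from pairs to larger groups changes the algorithm. Standardizing two rewards retains only their order. Standardizing three or more also retains ratios of distances between first errors, and training itself determines these distances. This raises two questions. *Does SGPO make good use of a larger group? Is the number of correct steps the right way to measure a correct prefix?*

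On long chains, the answer to both is no. Suppose four responses have $100$, $990$, $996$ and $999$ correct steps. Their advantages are about $-1.73$, $0.56$, $0.58$ and $0.59$, so the judge's ranking of the last three is nearly erased. We prove that SGPO drives itself into a regime in which almost every group looks like this.

Existing guarantees for step-level rewards give signal-to-noise estimates (Motwani et al., 2025; Fu et al., 2026), or query bounds up to logarithmic factors for other policy gradient variants (Mousavi-Hosseini and Erdogdu, 2026). Comparing fixed group sizes and reward shapes requires the leading constant of the learning time. To our knowledge, it has not been determined before.

**Contribution.** We work in the $H$-step version of the model of Chen et al.

1. We find the asymptotic learning time of SGPO for every fixed $G$. The result covers sampled updates, the sigmoid reward, and the practice of calling the judge only on all-negative groups. The best group size is two, and the infinite-group limit is polynomially slower.
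2. We prove a lower bound for all normalized advantages, including adaptive ones, and match its constant with the surprisal of the verified prefix. At $G=8$ this reward is asymptotically at least $2.45$ times faster than SGPO.
3. We find the learning time of every rank-based rule. SGPO ties with the slowest one, and the fastest uses the scores of the log-rank test.

## 2 Preliminaries and Technical Background

**Reasoning chain.** A response has $H$ steps, each with a good and a bad action. As in Chen et al. (2025), no good action follows a bad one. Let $x_h$ be the difference of the two logits at step $h$ after a correct prefix, and set

$$p_h=\frac{1}{1+e^{-x_h}},\qquad q_h=1-p_h,\qquad P_h=\prod_{j\le h}p_j,\qquad P_0=1 .$$

The *depth* $D\in\{0,\dots,H\}$ of a response is its number of correct steps. Thus $\mathbb P(D\ge h)=P_h$, the success probability is $P_H$, and the first error occurs at step $h$ with probability $f_h=P_{h-1}q_h$. The judge reports $D$. The score function for $x_h$ is

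$$s_h(D)=q_h\mathbf 1\{D\ge h\}-p_h\mathbf 1\{D=h-1\},\qquad \mathbb E\,s_h(D)^2=P_hq_h .$$

**Group-relative update.** For $v,w\in\mathbb R^G$ with $G\ge2$, write $\langle v,w\rangle=\frac1G\sum_iv_iw_i$. Let $\operatorname{std}(v)$ be the standard deviation with divisor $G$. Put $\mathcal S(v)=(v-\operatorname{mean}(v))/\operatorname{std}(v)$, with $\mathcal S(v)=0$ for constant $v$. An advantage vector $A$ is *normalized* if $\sum_iA_i=0$ and $\langle A,A\rangle\le1$.

Each iteration draws $N$ independent groups of depths $D_1,\dots,D_G$ from the current policy and updates

$$x_h^{(k+1)}=x_h^{(k)}+\frac{\alpha}{N}\sum_{\text{groups}}g_h,\qquad g_h=\frac1G\sum_{i=1}^GA_i\,s_h(D_i).\tag{1}$$

We allow $N=\infty$, which replaces the average by its expectation. The update analyzed by Chen et al., with learning rate $\eta$, is (1) with $\alpha=2\eta/H$. For fixed $u\in(0,1)$, the *learning time* is

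$$T(u)=\min\{k:P_H^{(k)}\ge u\}.$$

**Assumption 2.1.** There are constants $\kappa,C_0>0$, independent of $H$, such that $p_h^{(0)}\in[\kappa,1-\kappa]$ for all $h$, $0<\alpha\le C_0$, and $\alpha/N\le C_0/H$.

**Remark 2.2.** The assumption allows any fixed $\eta$ with a single group per iteration. It also allows a constant $\alpha$ with $N\ge H$, including the population dynamics.

## 3 Main Results

We first define the advantage rules. We then prove a lower bound for all rules, compute the learning time of each one, and treat the large-group limit.

### 3.1 Three Ways to Credit a Correct Prefix

**SGPO.** Here $A=\mathcal S(r(D_1),\dots,r(D_G))$. We require that $r$ be strictly increasing and that the increments $r(d)-r(d-1)$, for $1\le d<H$, lie within a factor $L$ of one another, with $L$ independent of $H$. The last increment is unrestricted. This includes $r(d)=d/H$. With $L=e^\beta$, it also includes the reward of Chen et al.,

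$$r(H)=1,\qquad r(d)=\frac1{1+\exp(-\beta(d/H-\gamma))}\quad\text{for }d<H .$$

**Prefix surprisal.** Here $A=\mathcal S(\Lambda_{D_1},\dots,\Lambda_{D_G})$, where $\Lambda_d=-\log P_d$. The reward is the negative log-likelihood of the verified prefix under the current policy. It needs only the first-error position and the log-probabilities of the rollout. No gradient is taken through it.

**Rank rules.** Fix $b_1\le\dots\le b_G$ with mean zero and standard deviation one. The response with the $j$-th smallest depth gets advantage $b_j$, and tied responses get the average of their scores.

Each rule has a *gated* version, which uses the standardized binary reward whenever the group contains a correct response. The online experiments of Chen et al. are gated in this way.

### 3.2 A Speed Limit for All Rewards

Let $\xi=(\xi_1,\dots,\xi_G)$ consist of independent exponential variables with mean one, and define

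$$\sigma_G=\mathbb E\operatorname{std}(\xi).$$

Our analysis follows the sum of the logits, $\Phi=\sum_hx_h$. Put $M_i=\sum_hs_h(D_i)$. By (1), one iteration changes $\Phi$ by $\alpha$ times the average of $\langle A,M\rangle$ over the groups.

**Theorem 3.1.** *Consider (1) with any normalized advantages, which may depend on the policy, the history and additional randomness. For all $H$, $G$, $N$ and $\alpha$,*

$$\mathbb E\,T(u)\ge\frac{1}{\alpha\sigma_G}\Big(H\log\frac{Hu}{1-u}-\Phi^{(0)}\Big).$$

*Under Assumption 2.1, for fixed $G$ and $\varepsilon>0$, we also have $T(u)\ge(1-\varepsilon)H\log H/(\alpha\sigma_G)$ with probability tending to one as $H\to\infty$.*

*Proof.* The function $x\mapsto-\log(1+e^{-x})$ is concave, so $P_H\le(1+e^{-\Phi/H})^{-H}\le(1+He^{-\Phi/H})^{-1}$. Hence

$$P_H\ge u\quad\Longrightarrow\quad\Phi\ge H\log\frac{Hu}{1-u}.\tag{2}$$

By Cauchy–Schwarz, $\langle A,M\rangle\le\operatorname{std}(M)$. Lemma B.1 gives $\mathbb E\operatorname{std}(M)\le\sigma_G$ for every policy. Thus $\Phi^{(k)}-\alpha\sigma_Gk$ is a supermartingale with bounded increments. If $\mathbb E\,T(u)<\infty$, optional stopping and (2) prove the first claim. Otherwise it is trivial.

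For the second claim, bound each increment of $\Phi$ by $\alpha$ times the average of $\operatorname{std}(M)$ over the groups. By Lemma B.1, this bound has conditional mean at most $\alpha\sigma_G$ and conditional variance at most $\alpha^2/N$. Over $H\log H/(\alpha\sigma_G)$ iterations the variances sum to $O(\log H)$. By Doob's inequality, with probability tending to one, $\Phi^{(k)}\le\alpha\sigma_Gk+O(H)$ throughout. Now apply (2). ∎

### 3.3 Sharp Learning Times

Let $\mu_j=\sum_{i=G-j+1}^G1/i$ be the mean of the $j$-th smallest coordinate of $\xi$.

**Theorem 3.2.** *Fix $G\ge2$ and $u\in(0,1)$, and let Assumption 2.1 hold. For each rule of Section 3.1, gated or not,*

$$\frac{\alpha\,T(u)}{H\log H}\longrightarrow\frac1\rho\qquad\text{in probability as }H\to\infty,$$

*where*

*(i) $\rho=\sqrt{G-1}/G$ for SGPO;*

*(ii) $\rho=\sigma_G$ for prefix surprisal;*

*(iii) $\rho=\langle b,\mu\rangle$ for the rank rule with scores $b$.*

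*Proof.* In each case $\rho>0$; for (iii), see Lemma B.6. Fix $t_*>1/\rho$ and put $K=\lceil t_*H\log H/\alpha\rceil$. Choose $\varepsilon\in(0,u)$ with $t_*(\rho-\varepsilon)>1$.

By Lemma B.2, $\mathbb E g_h=q_hW_h$ for a policy-dependent quantity satisfying $P_h^G/\sqrt{G-1}\le W_h\le2\sqrt{G-1}$. Define

$$Z_h^{(k)}=2+\alpha\sum_{j<k}W_h^{(j)},\qquad\rho^{(k)}=\sum_hq_h^{(k)}W_h^{(k)}.\tag{3}$$

Then $\rho^{(k)}$ is the conditional mean of $\langle A,M\rangle$ at iteration $k$, and it lies in $[0,1]$. Three facts hold with probability tending to one.

First, by Lemma B.3, $x_h^{(k)}=\log Z_h^{(k)}+O(1)$ uniformly in $h$ and $k\le K$.

Second, since $\mathbb E\langle A,M\rangle^2\le1$, Doob's inequality gives

$$\Phi^{(k)}=\alpha\sum_{j<k}\rho^{(j)}+O(H)\qquad\text{for all }k\le K.\tag{4}$$

Third, by Lemmas B.4 and B.5, there is a constant $\zeta\in(0,\varepsilon)$ such that all but $O(H/\alpha)$ of the iterations $k<K$ with $P_H^{(k)}\le\zeta$ satisfy $|\rho^{(k)}-\rho|\le\varepsilon$.

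For the lower bound, note that $T(u)\ge T(\zeta)$. If $T(\zeta)\le K$, then (2), (4) and the third fact give

$$H\log H-O(H)\le\Phi^{(T(\zeta))}\le\alpha(\rho+\varepsilon)T(\zeta)+O(H).$$

So $\alpha T(u)\ge(1-o(1))H\log H/(\rho+\varepsilon)$. The same bound is immediate if $T(\zeta)>K$.

For the upper bound, let $n$ count the iterations $k<K$ with $P_H^{(k)}\le\zeta$. Since $Z_h^{(K)}=O(H\log H)$, the three facts give

$$\alpha(\rho-\varepsilon)n-O(H)\le\Phi^{(K)}\le(1+o(1))H\log H .$$

As $t_*(\rho-\varepsilon)>1$, this implies $\alpha(K-n)=\Omega(H\log H)$. In each of these $K-n$ iterations, $W_h\ge\zeta^G/\sqrt{G-1}$ for every $h$. Therefore $Z_h^{(K)}=\Omega(H\log H)$ for every $h$, and

$$1-P_H^{(K)}\le\sum_hq_h^{(K)}=O(1/\log H).$$

Thus $T(u)\le K$ for large $H$. Letting $\varepsilon\downarrow0$ and $t_*\downarrow1/\rho$ completes the proof. ∎

**Remark 3.3.** The limit does not depend on $u$, so the rise from small to large success probability takes a vanishing fraction of the training time. For SGPO it does not depend on $\beta$ or $\gamma$ either. Theorem 3.1 shows that prefix surprisal is asymptotically optimal for every $G$.

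Write $\ell_G=\sum_{i\le G}1/i$. Lemma B.6 shows that $\sigma_G$ increases with $G$ and that every rank rule satisfies

$$\frac{\sqrt{G-1}}G\le\langle b,\mu\rangle\le\sqrt{1-\frac{\ell_G}G}\le\sigma_G<1.\tag{5}$$

So no rank rule is slower than SGPO to leading order. The middle inequality is an equality for $b=\mathcal S(\mu)$, the standardized Savage (log-rank) scores. The table lists the constant $1/\rho$. The constant for prefix surprisal lies between $1$ and the last row.

| $G$ | 2 | 4 | 8 | 16 | 64 |
|---|---|---|---|---|---|
| SGPO | 2.00 | 2.31 | 3.02 | 4.13 | 8.06 |
| Savage scores | 2.00 | 1.44 | 1.23 | 1.13 | 1.04 |

### 3.4 The Large-Group Limit

Take ungated SGPO with $r(d)=d/H$ and let $G\to\infty$. The advantage becomes $(D-\mathbb ED)/\omega$, where $\omega^2=\operatorname{Var}D$. The update becomes

$$x_h\leftarrow x_h+\alpha q_hW_h,\qquad W_h=\frac1\omega\sum_{j=h}^HP_j.\tag{6}$$

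**Theorem 3.4.** *Fix $u\in(0,1)$. Under Assumption 2.1, the dynamics (6) have $T(u)=\Theta(H^{3/2}/\alpha)$.*

*Proof.* Constants $c,C>0$, and those implicit in $\asymp$, depend only on $\kappa$, $C_0$ and $u$. We write $\Delta$ for the increment in one iteration and consider only times up to $T(u)$.

All logits increase, so $p_h\ge\kappa$. Before $T(u)$, every atom of $D$ is at most $\max\{1-\kappa,u\}$, so $\omega\ge c$. For $0\le h\le H$ put

$$U_h^{(k)}=\alpha\sum_{j<k}P_h^{(j)}/\omega^{(j)}.$$

Then $\Delta U_h\le C$ and $\kappa U_{h-1}\le U_h\le U_{h-1}$. The quantity in (3) is $Z_h=2+\sum_{j\ge h}U_j$.

Cauchy–Schwarz gives $q_hW_h\le1$. Hence $\Delta e^{x_h}\asymp\alpha e^{x_h}q_hW_h=\alpha p_hW_h\asymp\Delta Z_h$, and so $q_h\asymp1/Z_h$. Since $P_{h-1}-P_h\asymp P_hq_h$,

$$\delta_h^{(k)}:=U_{h-1}^{(k)}-U_h^{(k)}\asymp\sum_{j<k}\frac{\Delta U_h^{(j)}}{Z_h^{(j)}}.\tag{7}$$

Let $k_1$ be the smaller of $T(u)$ and the first time that $U_H\ge1$. Up to time $k_1$ we have $U_H\le C$, and we claim that

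$$c\min\{1,U_h\}\le\delta_h\le C.\tag{8}$$

For the upper bound, (7) and $Z_h\ge2+U_h$ give $\delta_h\le C\log(2+U_h)$. The sequence $U_h,U_{h+1},\dots$ thus descends to $U_H\le C$ in steps of size at most $C\log(2+U_h)$. When $U_h$ is large, at least $cU_h/\log(2+U_h)$ of its terms exceed $U_h/2$. So $Z_h\ge c(1+U_h)^{3/2}$ at all times up to $k_1$, and (7) gives $\delta_h\le C$.

For the lower bound, $q_j\ge cq_h$ for $j\ge h$, so $\sum_{j\ge h}P_j\le CZ_hP_h$. Thus $\Delta Z_h\le CZ_h\Delta U_h$ and $Z_h\le2e^{CU_h}$. Keeping only the terms of (7) with $U_h^{(j)}<1$ proves (8).

Let $n$ be the number of $h\ge1$ with $U_h\ge1$. Then $U_n\le C$. By (8), $1+U_0\asymp1+n$, we have $U_h\asymp n-h+1$ for $1\le h\le n$, and $U_h$ decays geometrically for $h>n$. It follows that

$$q_h\asymp(n-h+1)^{-2}\quad(h\le n),\qquad q_h\asymp1\quad(h>n).$$

So $P_n\ge c$, $f_h\asymp(n-h+1)^{-2}$ for $h\le n$, and $(D-n)^+$ has a geometric tail. Therefore

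$$cn\le P_n\,\mathbb E\big[((n-D)^+)^2\big]\le\omega^2\le\mathbb E(D-n)^2\le C(1+n).$$

Before $k_1$ we thus have $\omega^2\asymp1+U_0$. As $\Delta U_0=\alpha/\omega\le C$, this gives $\Delta(1+U_0)^{3/2}\asymp\alpha$. Since $U_0\le CH$, the time $k_1$ is finite. At that time either $n=H$ or $u\le P_H\le(1-c)^{H-n}$. In both cases $U_0\asymp H$, so $\alpha k_1\asymp H^{3/2}$.

It remains to treat the case $k_1<T(u)$. Then $n=H$, $P_H\ge c$ and $\mathbb E(H-D)^2\le CH$ at time $k_1$. The last two bounds persist because all $p_h$ increase. Hence $W_h\ge cd/\sqrt H$ from then on, where $d=H-h+1$. If $T(u)$ has not occurred after $\lceil t\sqrt H/\alpha\rceil$ further iterations, then $Z_h\ge cd(d+t)$, and

$$1-u<\sum_hq_h\le C\sum_{d\ge1}\frac1{d(d+t)}.$$

This fails for a large constant $t$, which completes the proof. ∎

## 4 Discussions

**Comparison with binary rewards.** For GRPO, $W_h=(\sqrt{G-1}+o(1))P_H$ as $P_H\to0$, so a larger group speeds up learning on a hard problem. Partial credit removes the exponentially small factor $P_H$ but reverses the effect of $G$. The reversal also holds for $N=\infty$. It is a property of the mean update, and reducing gradient variance cannot remove it.

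**Scope.** The model is tabular, with two actions per step, an exact judge, and no clipping or KL penalty. All comparisons use the same step size, and the lower bound concerns one advantage per response. Theorem 3.2 fixes $G$ as $H\to\infty$ and gives no rate of convergence. We expect that convergence to be slow, so the table should not be read as a prediction for short chains. We report no experiments. In a language model, prefix surprisal would also reward unusual wording, a possibility absent from this model. Savage scores do not use likelihoods and are within a factor $(1-\ell_G/G)^{-1/2}$ of optimal.

## 5 Conclusion

On a long chain, SGPO learns in $\frac{G}{\sqrt{G-1}}H\log H/\alpha$ iterations to leading order, so pairs are its best group size. Measuring the verified prefix by its surprisal lowers the constant to $1/\sigma_G$, and no standardized reward does better. Open problems include the crossover between Theorems 3.2 and 3.4 when $G$ grows with $H$, sampled updates beyond Assumption 2.1, and policies that share parameters across steps.

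## Appendix A: Related Works

**Step-level rewards and long horizons.** The model, the sigmoid reward and the gate come from Chen et al. (2025). Mousavi-Hosseini and Erdogdu (2026) show that process rewards reduce the dependence on sequence length from exponential to essentially linear. Their linear autoregressive setting is more general than ours, but their updates are not group-standardized. Motwani et al. (2025) and Fu et al. (2026) compare dense and sparse rewards through signal-to-noise ratios. Liu et al. (2026) reward the correct prefix at the token level. Li et al. (2021) track states that are learned in sequence to prove exponential lower bounds for softmax policy gradient on a specially constructed MDP.

**Group size.** Wu et al. (2025) argue from a contrastive view of GRPO that pairs suffice, and support this with experiments. Zhou et al. (2026) choose $G$ to minimize gradient error under a rollout budget. Bay and Yearick (2026) quantify how the binary-reward gradient approaches its large-group limit. In these works the drawback of a large group is its cost. Our slowdown remains when rollouts are free.

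**Surprisal, ranks and survival analysis.** He et al. (2025) favor unlikely correct responses in GRPO, and Mei and Osband (2026) analyze gradients gated by the product of advantage and surprisal. Niu et al. (2026) study rank-based rewards for group methods. For evolution strategies, Arnold (2005) shows that the optimal rank weights are expected normal order statistics. Theorem 3.2(iii) gives an analogue with the exponential scores of Savage (1956). The variable $-M_i$ is the martingale residual of survival analysis (Therneau et al., 1990).

## Appendix B: Missing Proofs

The first lemma compares the summed score with an exponential variable.

**Lemma B.1.** *For every policy and every convex $\varphi$, $\mathbb E\varphi(M_1+1)\le\mathbb E\varphi(\xi_1)$. In particular, $\mathbb EM_1^2\le1$ and $\mathbb E\operatorname{std}(M)\le\sigma_G$.*

*Proof.* We use induction on $H$. The case $H=0$ is Jensen's inequality. In general $M_1+1=q_1+I(M'+1)$, where $I$ is Bernoulli with mean $p_1$ and $M'$ is an independent summed score for steps $2,\dots,H$. By induction, it suffices to compare $Y=q_1+I\xi_1$ with $\xi_1$.

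Both have mean one, so it suffices to check the functions $y\mapsto(y-t)^+$. For $t\ge q_1$, we have $\mathbb E(Y-t)^+=(1-q_1)e^{q_1-t}\le e^{-t}$. For $t<q_1$, we have $\mathbb E(Y-t)^+=1-t\le\mathbb E(\xi_1-t)^+$.

The last claim follows by replacing one coordinate at a time, since $\operatorname{std}$ is convex and unchanged by a common shift. ∎

From now on we fix a rule from Section 3.1, gated or not. Put $\bar A(d)=\mathbb E[A_1\mid D_1=d]$ and

$$W_h=\mathbb E\big[(\bar A(D)-\bar A(h-1))\mathbf 1\{D\ge h\}\big]=\sum_{j=h}^HP_j\big(\bar A(j)-\bar A(j-1)\big).\tag{9}$$

**Lemma B.2.** *The advantage $A_1$ is nondecreasing in $D_1$ when the other depths are fixed. Moreover, $\mathbb Eg_h=q_hW_h$, the quantity $W_h$ is nonincreasing in $h$, and $P_h^G/\sqrt{G-1}\le W_h\le2\sqrt{G-1}$.*

*Proof.* By Cauchy–Schwarz, every normalized vector has $|A_i|\le\sqrt{G-1}$. If also $\langle A,A\rangle=1$, averaging $(\max A-A_i)(A_i-\min A)\ge0$ gives $\min A\le-1/\sqrt{G-1}$. So under each rule, a response strictly shallower than all others has advantage at most $-1/\sqrt{G-1}$.

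Let $\bar r$ and $s$ be the mean and standard deviation of the $G-1$ rewards $r_2,\dots,r_G$. Direct computation gives, with $0/0=0$,

$$\mathcal S(r)_1=\frac{\sqrt{G-1}\;t}{\sqrt{t^2+Gs^2}},\qquad t=r_1-\bar r.\tag{10}$$

This is nondecreasing in $r_1$, and rank scores are clearly monotone. For a gated rule, (10) applies to the binary rewards if another response is correct. Otherwise the gate changes $A_1$ only at $D_1=H$, where it assigns the maximal value $\sqrt{G-1}$. This proves monotonicity, and (9) then shows that $W_h$ is nonincreasing.

The identity $p_hf_h=q_hP_h$ gives $\mathbb Eg_h=\mathbb E[\bar A(D)s_h(D)]=q_hW_h$. The upper bound on $W_h$ is immediate. Finally,

$$W_h=\mathbb E\big[\big(A_1(D_1,\dots,D_G)-A_1(h-1,D_2,\dots,D_G)\big)\mathbf 1\{D_1\ge h\}\big]$$

has a nonnegative integrand. Restrict it to the event that all depths are at least $h$, which has probability $P_h^G$. On this event the first advantage has mean zero by exchangeability, and the second is at most $-1/\sqrt{G-1}$. ∎

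In the next three lemmas, $K$ and $Z_h$ are as in the proof of Theorem 3.2. Constants $c,C$ depend only on $G,\kappa,C_0,L$ and $t_*$, while $C_\zeta$ may also depend on $\zeta$. Put $B=2C_0\sqrt{G-1}$, so that $\alpha W_h\le B$. By Lemma B.2, $Z_h$ is nonincreasing in $h$ and each gap $Z_h-Z_{h+1}$ is nondecreasing in time. The sampled odds $e^{x_h}$ need not have these properties, but they stay within a constant factor of $Z_h$.

**Lemma B.3.** *For a suitable $C$, the event $\mathcal E$ that $|x_h^{(k)}-\log Z_h^{(k)}|\le C$ for all $h$ and all $k\le K$ has probability $1-O(1/H)$.*

*Proof.* Fix $h$ and drop it from the notation. Let $v_k=x^{(k)}-\log Z^{(k)}$. Then $v_{k+1}-v_k=d_k+\psi_k$, where $\psi_k$ is a martingale difference and

$$d_k=\alpha qW-\log(1+\alpha W/Z),\qquad|d_k|\le B.$$

We use the bounds

$$\frac{\alpha W}{(1+B)Z}\le\log\Big(1+\frac{\alpha W}Z\Big)\le\frac{\alpha W}Z.\tag{11}$$

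If $v_k\ge\log(1+B)$, then $q\le1/((1+B)Z)$ and $d_k\le0$. If $v_k\le-\log2$, then $1/q\le1+Z/2\le Z$ and $d_k\ge0$.

Choose a constant $B'\ge\max\{\log(1+B),\log2,|v_0|\}$. Let $\nu$ be the first time that $|v_k|>B'+B+2$, and let $S_k=\sum_{j<\min(k,\nu)}\psi_j$. Suppose $\nu\le K$ and $v_\nu>0$. Let $j<\nu$ be the last time with $v_j\le B'$. All drifts strictly between $j$ and $\nu$ are nonpositive, so $S_\nu-S_j>2$. The case $v_\nu<0$ is symmetric. Thus $\nu\le K$ forces $\max_{k\le K}|S_k|>1$. For $N=\infty$ this is impossible, so assume $N<\infty$.

By Cauchy–Schwarz, $|g|\le1$ and $\mathbb Eg^2\le Pq$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the conditional mean of $e^{\lambda\psi_k}$ is at most $\exp(\lambda^2\alpha^2Pq/N)$ whenever $|\lambda|\le N/(2\alpha)$.

Before $\nu$ we have $q\le C/Z$. With $\theta=H^{-1/G}$, Lemma B.2 gives $P\le\theta+\theta^{1-G}P^G\le\theta+C\theta^{1-G}W$. Together with (11), this yields

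$$\sum_{k<\min(K,\nu)}\frac{\alpha^2Pq}N\le\frac CH\Big(\theta\alpha K+\theta^{1-G}\log Z^{(K)}\Big)\le CH^{-1/G}\log H.$$

For large $H$ we may take $\lambda=\pm2\log H$. The maximal inequality for nonnegative supermartingales then gives $\mathbb P(\max_{k\le K}|S_k|>1)=O(H^{-2})$. A union bound over $h$ completes the proof. ∎

On $\mathcal E$, at all times up to $K$, we therefore have

$$p_h\ge c,\qquad q_h\asymp\Lambda_h-\Lambda_{h-1}\asymp1/Z_h,\qquad q_j\ge cq_h\ \text{ for }j\ge h.\tag{12}$$

The next lemma is the key step. It shows that the first error rarely concentrates on one step and, under SGPO, rarely concentrates on one scale of $Z_h$.

**Lemma B.4.** *There is a constant $C_1$ such that the following holds on $\mathcal E$ for every $\zeta\in(0,1)$. Among the iterations $k<K$ with $P_H\le\zeta$, all but $C_\zeta H/\alpha$ satisfy:*

*(a) $\max_hf_h\le\zeta$;*

*(b) in the case of SGPO with $G\ge3$, $\ \sum_{h:\,z\le Z_h\le Rz}f_h\le C_1R\zeta$ for all $z>0$ and $R\ge1$.*

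*Proof.* If $f_h>\zeta$, then $q_h>\zeta$ and $P_{h-1}>\zeta$. So $Z_h\le C/\zeta$, and this iteration increases $Z_h$ by at least $c\alpha\zeta^G$. For each $h$ this happens at most $C_\zeta/\alpha$ times, which proves (a).

For (b), rescale $r$ so that all its increments except the last lie in $[1,L]$. We first show that

$$\bar A(h)-\bar A(h-1)\ge c\,q_h\,(P_{h+1}-P_H)^{G-1}\qquad(1\le h<H).\tag{13}$$

Fix $D_3,\dots,D_G\in[h+1,H-1]$ with maximum $h+m$. Let $D_2=j$, where $j$ is one of the at least $m/2$ integers in $[h,h+m/2]$. For $D_1\in\{h-1,h\}$ the group is all-negative, so (10) applies with the rewards $r$.

As $r_1$ ranges over $[r(h-1),r(h)]$, we have $s\asymp m$ and $|t|\le2Lm$. The derivative of (10) is $G\sqrt{G-1}\,s^2(t^2+Gs^2)^{-3/2}\ge c/m$. So raising $D_1$ from $h-1$ to $h$ raises $A_1$ by at least $c/m$. By (12), $\mathbb P(D_2=j)=P_jq_{j+1}\ge cq_hP_{h+m}$. All other configurations contribute nonnegatively. Summing over $j$ and averaging gives

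$$\bar A(h)-\bar A(h-1)\ge cq_h\,\mathbb E\big[P_{\max(D_3,\dots,D_G)}\mathbf 1\{h<D_3,\dots,D_G<H\}\big].$$

The expectation is at least the probability that $D_2,\dots,D_G$ all lie strictly between $h$ and $H$, with $D_2$ maximal. By symmetry this is at least $(P_{h+1}-P_H)^{G-1}/(G-1)$, proving (13).

At an iteration with $P_H\le\zeta$, divide the steps into three classes:

- step $h$ is *late* if $h=H$ or $P_{h+1}<2\zeta$;
- it is *crowded* if it is not late and $Z_h-Z_{h+1}\le1/\zeta$;
- it is *isolated* otherwise.

The late steps form a final segment $h_0,\dots,H$. Their total mass $\sum f_h$ is at most $P_{h_0-1}\le C\zeta$, because $p_h\ge c$.

If $h$ is crowded, then by (9) and (13) the gap $Z_h-Z_{h+1}$ grows by

$$\alpha P_h\big(\bar A(h)-\bar A(h-1)\big)\ge c\,\alpha\,\zeta^{G-1}f_h .$$

The gap never decreases, so its total growth during iterations when $h$ is crowded is at most $1/\zeta+B$. Hence the crowded mass, summed over all these iterations and all steps, is at most $C_\zeta H/\alpha$. After discarding $C_\zeta H/\alpha$ iterations, the crowded mass is at most $\zeta$ and (a) holds.

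Finally, the values $Z_h$ at isolated steps are more than $1/\zeta$ apart. At most $Rz\zeta+1$ of them lie in $[z,Rz]$. Bound the mass of one by (a), and that of each other one by $f_h\le q_h\le C/z$. Their total mass is at most $\zeta+CR\zeta$. Adding the three classes proves (b). ∎

Call an iteration *$\zeta$-good* if $P_H\le\zeta$ and the conclusions of Lemma B.4 hold. We now compute the speed at such iterations.

**Lemma B.5.** *For every $\varepsilon>0$ there is $\zeta\in(0,\varepsilon)$, independent of $H$, such that on $\mathcal E$ every $\zeta$-good iteration has $|\rho^{(k)}-\rho|\le\varepsilon$.*

*Proof.* It suffices to show that $\mathbb E\langle A,M\rangle\to\rho$ along any sequence of $\zeta$-good states satisfying (12), with $\zeta\to0$ and arbitrary horizons.

For $t>0$, let $D(t)=\max\{d\le H:\Lambda_d\le t\}$. Then $D_i=D(\xi_i)$ has the law of the depth. Fix $t$. Since $\Lambda_H\ge\log(1/\zeta)$, eventually $D(t)<H$. For $h\le D(t)+1$ we have $P_{h-1}\ge e^{-t}$, so (a) gives $q_h\le\zeta e^t\to0$. It follows that

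$$\Lambda_{D(t)}\to t,\qquad\sum_hs_h(D(t))=\sum_{h\le D(t)+1}q_h-1\to t-1.\tag{14}$$

Almost surely, then, the group is eventually all-negative, so the gate plays no role. Its depths are eventually distinct and ordered like $\xi$. The variables $\langle A,M\rangle$ are bounded in $L^2$ by Lemma B.1. So if $A\to A^*$ almost surely, then $\mathbb E\langle A,M\rangle\to\mathbb E\langle A^*,\xi\rangle$.

For prefix surprisal, (14) gives $A^*=\mathcal S(\xi)$, and the limit is $\sigma_G$. For a rank rule, the limit is $\langle b,\mu\rangle$. SGPO with $G=2$ is the rank rule $b=(-1,1)$, for which the limit is $1/2$.

Now consider SGPO with $G\ge3$. Put $z(t)=Z_{D(t)+1}$, which is nonincreasing in $t$. We claim that

$$z(t')/z(t)\to0\qquad\text{for all fixed }0<t<t'.\tag{15}$$

Otherwise $z(t)\le Rz(t')$ along a subsequence, for a fixed $R$. Every value of $\xi_1$ in $[t,t']$ then places the first error at a step with $Z_h\in[z(t'),Rz(t')]$. By (b), $e^{-t}-e^{-t'}\le C_1R\zeta\to0$, a contradiction.

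Let $t_1<\dots<t_G$ be the ordered coordinates of $\xi$, and pick $t\in(t_1,t_2)$. We have $Z_h\le z(t_2)$ for $h>D(t_2)$, and $Z_h\ge z(t)$ for $h\le D(t)$. Summing $\Lambda_h-\Lambda_{h-1}\asymp1/Z_h$ and using (14) gives

$$D(t_G)-D(t_2)\le Ct_G\,z(t_2),\qquad D(t_2)-D(t_1)\ge D(t)-D(t_1)\ge c\,(t-t_1-o(1))\,z(t).$$

By (15), the first difference is negligible compared with the second. The same holds for the rewards, because their increments are comparable. After an increasing affine map, the ordered rewards therefore converge to $(0,1,\dots,1)$. Since $\mathcal S$ is continuous there,

$$A_i^*=\frac{1-G\,\mathbf 1\{\xi_i=\min_j\xi_j\}}{\sqrt{G-1}}.$$

Using $\mathbb E\min_j\xi_j=1/G$, we obtain $\mathbb E\langle A^*,\xi\rangle=(1-1/G)/\sqrt{G-1}=\sqrt{G-1}/G$. ∎

The last lemma compares the constants.

**Lemma B.6.** *The inequalities (5) hold, and $\sigma_G$ is strictly increasing in $G$.*

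*Proof.* By Rényi's representation (1953), the $j$-th smallest coordinate of $\xi$ is distributed as $\sum_{i=G-j+1}^G\xi_i/i$. The variances of the order statistics therefore sum to $\ell_G$. Their second moments sum to $2G$, and $\mu$ has mean one, so $\operatorname{std}(\mu)^2=1-\ell_G/G$. Cauchy–Schwarz and Jensen's inequality now give

$$\langle b,\mu\rangle\le\operatorname{std}(\mu)\le\sigma_G\le\sqrt{1-1/G}.$$

For $1\le m<G$, let $w_m$ be the indicator vector of the top $m$ ranks. Then

$$\langle w_m,\mu-1\rangle=\frac mG(\ell_G-\ell_m)\ge\frac{m(G-m)}{G^2}=\operatorname{std}(w_m)^2\ge\frac{\sqrt{G-1}}G\operatorname{std}(w_m).$$

Up to an additive constant, $b=\sum_mc_mw_m$ with $c_m\ge0$. Since $\sum_mc_m\operatorname{std}(w_m)\ge\operatorname{std}(b)=1$, the first inequality of (5) follows.

Finally, the unbiased sample variance of $G+1$ points is the average of its leave-one-out versions. By concavity of the square root, $\sigma_G\sqrt{G/(G-1)}$ is nondecreasing in $G$. Hence $\sigma_G$ is strictly increasing. ∎
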